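# Mirror Descent Reparameterizes as Gradient Descent Only on Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous time, squaring the weights turns gradient descent into exponentiated gradient. Equivalences of this kind underlie much of the theory of implicit bias, but no network is known that does the same for matrix exponentiated gradient. We prove that none exists. We consider all parameterizations definable in an o-minimal structure, which include networks of any finite depth and width with the common activations. A convex set carries a mirror flow realizable by such a parameterization if and only if it is a polyhedron. A norm is the large-scale limit of a realizable mirror map if and only if it is polyhedral, which excludes the nuclear norm and group norms. For matrix exponentiated gradient the impossibility extends to smooth parameterizations of infinite width. Finally, a normalized two-layer linear network needs exponentially many parameters to earn a constant fraction of the best fixed density matrix's gain.

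## 1 Introduction

Mirror descent adapts a first-order method to the geometry of a problem through a convex function $R$. Given loss gradients $g(t)$, its continuous-time form, the *mirror flow*, is

$$\nabla R(w(t))=\nabla R(w(0))-\int_0^t g(s)\,ds. \tag{1}$$

Deep learning changes the geometry in another way: it writes $w=G(\theta)$ and runs plain gradient flow on $\theta$. Sometimes the two coincide. With $w_i=\theta_i^2$, gradient flow is the mirror flow of the entropy, that is, exponentiated gradient. Amid and Warmuth [2, 3] used this to obtain the guarantees of multiplicative updates from gradient descent, and began the study of which mirror flows can be reparameterized. The same equivalence explains the $\ell_1$ bias of diagonal linear networks [26].

The matrix counterpart of this algorithm is *matrix exponentiated gradient* (MEG), also called matrix multiplicative weights [23, 4]. It maintains a $d\times d$ density matrix, meaning a positive semidefinite matrix of unit trace:

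$$W(t)=\frac{\exp Z(t)}{\operatorname{tr}\exp Z(t)},\qquad \dot Z(t)=-g(t). \tag{2}$$

The obvious candidate for reparameterizing it is $W\propto UU^\top$. From a scaled identity this works when all gradients commute [13], but in general the flow on $UU^\top$ is not a mirror flow at all [20]. Li, Wang, Lee and Arora [20] also showed, through the Nash embedding theorem, that mirror flows are gradient flows for *some* map defined on a submanifold of Euclidean space. Their argument supplies no architecture, so the following question remains.

**Question 1.** *Is there a network whose gradient flow is MEG? More generally, on which convex sets can a network realize a mirror flow?*

We show that the answer to the first part is no, and that the answer to the second is exactly the polyhedra.

**The obstruction in two dimensions.** Take $d=2$ and penalize one direction for time $t$. The eigenvalues of $W$ become roughly $1$ and $e^{-t}$. If a gradient flow produced this motion, its squared speed would be the rate of decrease of the loss. Its parameters would therefore stay in a fixed ball, whichever direction was penalized.

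Meanwhile the eigenvectors of $W$ now respond to new gradients at a rate of only $1/t$, so the whole Jacobian of $G$ has norm $O(t^{-1/2})$. In the limit, every rank-one density matrix is a value of $G$ at a point where the Jacobian vanishes. Sard's theorem forbids a curve of such values. In the vector case there are only the finitely many vertices of the simplex, and no contradiction arises.

### 1.1 Paper overview

Section 2 develops this observation for arbitrary mirror maps, allowing unbounded parameters and nonsmooth networks. We derive a covering property that every realizable mirror map must have (Proposition 1). It yields two characterizations, one for domains (Theorem 1) and one for limiting norms (Theorem 2).

Section 3 tests whether the negative answer survives weaker requirements. We consider fixed convex losses, agreement for a short time only, agreement in the limit only, and infinite width. For normalized two-layer linear networks we drop equivalence altogether and bound the regret directly.

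Section 4 discusses earlier work. All results concern continuous time, and complete proofs are in the appendices.

## 2 Which mirror flows can a network realize?

Let $\mathcal K\subseteq\mathbb R^m$ be closed and convex with nonempty interior. Sets such as the density matrices are regarded inside their affine hull. A *polyhedron* is an intersection of finitely many closed halfspaces, possibly none. We write $|\cdot|$ for the Euclidean norm.

A *mirror map on $\mathcal K$* is a closed convex function $R:\mathbb R^m\to(-\infty,\infty]$ such that:

- the closure of its domain is $\mathcal K$;
- on $\operatorname{int}\mathcal K$ it is $C^3$ with positive definite Hessian;
- $|\nabla R(w)|\to\infty$ as $w$ approaches a boundary point of $\mathcal K$.

Then $\nabla R$ is a diffeomorphism from $\operatorname{int}\mathcal K$ onto an open convex set, with inverse $\nabla R^*$ [22, Theorem 26.5].

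A *parameterization* is a locally Lipschitz map $G:\Theta\to\mathbb R^m$ on an open set $\Theta\subseteq\mathbb R^n$. It is *tame* if its graph is definable in an o-minimal expansion of the real field [24]. By Wilkie's theorem [25], this holds for any finite composition of arithmetic operations, roots, maxima, exponentials and logarithms. Linear, ReLU, sigmoid, attention and normalization layers are thus covered, with any weight sharing. So are powers, exponentials and logarithms of symmetric matrices.

Let $\partial G_i$ be the Clarke subdifferential of the $i$th output, and put $\partial_gG=\sum_i g_i\,\partial G_i$. A *gradient flow with input $g$* is an absolutely continuous curve satisfying

$$\dot\theta(t)\in-\partial_{g(t)}G(\theta(t))\quad\text{for almost every }t,\qquad \theta(0)=\theta_0. \tag{3}$$

For $C^1$ maps this reads $\dot\theta=-DG(\theta)^\top g$.

**Definition 1.** The pair $(G,\theta_0)$, with $G(\theta_0)\in\operatorname{int}\mathcal K$, *realizes* $R$ if the following holds for every piecewise continuous input $g:[0,T]\to\mathbb R^m$. Whenever the mirror flow $w(t)$ from $G(\theta_0)$ exists on $[0,T]$, some solution of (3) satisfies $G(\theta(t))=w(t)$ on $[0,T]$.

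A single initialization suffices, and $n$ may be arbitrarily large. Translating $w$ and adding an affine function to $R$ do not affect realizability. In general arguments we therefore normalize so that

$$G(\theta_0)=0,\qquad R(0)=0,\qquad \nabla R(0)=0. \tag{4}$$

Thus $R\ge0$ is the Bregman divergence from the initial point.

### 2.1 A realizable mirror map is strongly curved in few places

For $w\in\operatorname{int}\mathcal K$, let $z=\nabla R(w)$. The constant input $-z$ drives the mirror flow from $0$ to $w$ along $w_t=\nabla R^*(tz)$, $0\le t\le1$. The length of this path in the Hessian metric of $R$ is

$$\Lambda(w)=\int_0^1\sqrt{\langle z,\dot w_t\rangle}\,dt. \tag{5}$$

For an affine subspace $L$, let $H_L(w)$ be the restriction of the quadratic form $\nabla^2R(w)$ to the directions parallel to $L$.

**Proposition 1.** *Suppose a tame parameterization realizes $R$. There is an integer $N$ such that, for every affine subspace $L$, every $r\ge1$ and every $\mu>0$, the set*

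$$\{w\in L\cap\operatorname{int}\mathcal K:\ \Lambda(w)\le r,\ H_L(w)\succeq\mu I\}$$

*can be covered by $N$ balls of radius $Nr/\sqrt\mu$.*

*Proof sketch (full proof in Appendix B.1).* The parameters reach such a point after traveling a distance of at most $r$. There, a unit motion of the parameters that keeps the output in $L$ moves it by $O(\mu^{-1/2})$. A tame curve in a ball of radius $r$ has boundedly many pieces, each of length $O(r)$. ∎

### 2.2 The domain must be a polyhedron

**Theorem 1.** *Some mirror map on $\mathcal K$ is realized by a tame parameterization if and only if $\mathcal K$ is a polyhedron.*

*Proof sketch (full proof in Appendix B.2).* On a polyhedron, use squared weights on a finite set of generators. Otherwise some planar section $\mathcal K\cap L$ has infinitely many extreme points. Near each of them, and for each large $T$, we find a point with $H_L\succeq2TI$ and $\Lambda=o(\sqrt T)$. This contradicts Proposition 1. ∎

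**Corollary 1.** *For $d\ge2$, no tame parameterization realizes MEG. The same holds for every mirror map on the density matrices, on the positive semidefinite cone, or on the Euclidean ball of $\mathbb R^d$.*

In particular, replacing the von Neumann entropy by a Tsallis entropy or by the log-determinant does not help. The maps of [20] cannot be chosen tame on any of these sets.

### 2.3 The limiting norm must be polyhedral

Theorem 1 places no restriction on $\mathcal K=\mathbb R^m$, the usual setting for implicit bias. There one is interested in the shape of $R$ at scales much larger than the initialization. We say that $R$, normalized as in (4), is *asymptotic to the norm* $\|\cdot\|$ if for some positive function $\kappa$,

$$\lim_{s\to\infty}\frac{R(sw)}{\kappa(s)}=\|w\|\qquad\text{for every }w. \tag{6}$$

Diagonal linear networks realize mirror maps asymptotic to $\ell_1$, with $\kappa(s)\propto s\log s$ at depth two and $\kappa(s)\propto s$ at greater depth [26].

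**Theorem 2.** *Some mirror map on $\mathbb R^m$ asymptotic to $\|\cdot\|$ is realized by a tame parameterization if and only if the unit ball of $\|\cdot\|$ is a polytope.*

*Proof sketch (full proof in Appendix B.3).* A norm that is not polyhedral bends at infinitely many points of some segment. Dilate the segment by $s$. Near each bend the curvature of $R$ is at least of order $\kappa(s)/s^2$, while $\Lambda=o(\sqrt{\kappa(s)})$. Proposition 1 would cover these points by $N$ balls of radius $o(s)$. ∎

The spectral hypentropy [12, 27], which interpolates between the Frobenius and nuclear geometries, is asymptotic to the nuclear norm. It is therefore not realizable once both matrix dimensions are at least two. The same conclusion holds for mirror maps asymptotic to a group lasso norm with a group of size at least two.

## 3 Relaxing the requirements

### 3.1 Fixed losses and short times

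Definition 1 allows time-varying inputs, as in online learning. For smooth networks, the trajectories of fixed convex losses already give the obstruction.

**Proposition 2.** *Let $G$ be tame. Proposition 1, and hence the necessity parts of Theorems 1 and 2, remain valid when realization is replaced by either of the following conditions.*

*(i) $G$ is $C^2$. For every convex $C^2$ loss $\ell$, gradient flow on $\ell\circ G$ from $\theta_0$ exists and maps to the mirror flow with $g=\nabla\ell(w)$, for as long as the latter exists.*

*(ii) $G$ is analytic on $\mathbb R^n$, $R$ is analytic on $\operatorname{int}\mathcal K$, and the agreement in (i) holds until the mirror flow leaves some fixed neighborhood of $G(\theta_0)$.*

*Proof sketch (full proof in Appendix B.4).* Bending a linear loss slightly reveals the matrix $DG\,DG^\top$ along its trajectory. Under (ii), the resulting identity extends by analytic continuation. ∎

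Linear networks are polynomial maps. By (ii), none of them matches MEG even in an arbitrarily small neighborhood of its initial output.

### 3.2 Agreement in the limit

At the other extreme, one may ask only for the long-run behavior of mirror descent. Let $\mathcal K$ be compact. For each piecewise constant input with $|g|\le1$, fix a solution of (3) on $[0,\infty)$, whose value at each time depends only on the input up to that time.

We say that the flow *follows the leader on $\mathcal K$* if it has the following property. Suppose $T_k\to\infty$, the inputs $g_k$ satisfy $T_k^{-1}\int_0^{T_k}g_k\to-c$, and $\langle c,\cdot\rangle$ has a unique maximizer $x$ on $\mathcal K$. Then the output at time $T_k$ under $g_k$ tends to $x$.

This is a version of the mean-based property of [6]. Every mirror flow on $\mathcal K$ has it. So does follow-the-regularized-leader with any regularization weight $o(T)$.

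**Theorem 3.** *If gradient flow on a tame parameterization follows the leader on a compact convex set $\mathcal K$, then $\mathcal K$ is a polytope.*

*Proof sketch (full proof in Appendix B.5).* After a constant input of duration $T$, the parameters have norm $o(\sqrt T)$. A further input of duration $o(T)$ must leave the output almost unchanged. Each exposed point of $\mathcal K$ is therefore a limit of nearly critical values, and there are finitely many such limits. ∎

### 3.3 Infinite width

Theorem 1 requires finitely many parameters. On any convex body, the map $G(x)=\int_{\mathcal K}v\,x(v)^2dv\,/\,\|x\|^2$, for nonzero $x\in L^2(\mathcal K)$, implements continuous exponential weights. Its mirror map is a multiple of the entropic barrier [7]. MEG itself remains out of reach, even without tameness.

**Theorem 4.** *Let $d\ge2$. No map with locally Lipschitz derivative from a real Hilbert space to the symmetric $d\times d$ matrices of unit trace realizes MEG.*

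*Proof sketch (full proof in Appendix B.6).* When one direction is penalized, the parameters converge exponentially fast. The Jacobian must then converge exponentially fast too, but one of its components decays like $t^{-1/2}$. ∎

### 3.4 Regret of two-layer linear networks

A network might have low regret without resembling mirror descent. We exclude this for the direct generalizations of squared weights.

A *normalized two-layer linear network* is a map $G(\theta)=Q(\theta)/|\theta|^2$ from $\mathbb R^n\setminus\{0\}$ into the density matrices, where each entry of $Q$ is a quadratic form. Examples are $UU^\top/\|U\|_F^2$ and squared weights on any dictionary of density matrices. The *gain* of a trajectory $W(t)$ is $-\int\langle g,W\rangle\,dt$.

**Theorem 5.** *Let $d\ge2$. For every normalized two-layer linear network and every $\theta_0\ne0$, there are a periodic piecewise constant input and a number $\beta<1$ with*

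$$\beta\le\frac{4\log(2n)}{d}$$

*such that, over the first $p$ periods, the best fixed density matrix gains $p$ and gradient flow gains at most $\beta p$.*

*Proof sketch (full proof in Appendix B.7).* Commutators of inputs can cancel the noncommutative part of the dynamics without changing the total input. What remains is exponential weights over at most $n$ density matrices. Some direction is nearly orthogonal to all of them when $\log n\ll d$. ∎

The regret is thus linear for every $n$, and earning half of the optimal gain requires $n\ge\frac12e^{d/8}$. On the probability simplex in $\mathbb R^d$, by contrast, $d$ parameters give bounded regret in continuous time.

## 4 Related work

The square-root correspondence between replicator dynamics and gradient flow on a sphere is classical [1]. Amid and Warmuth [2, 3] brought it to online learning and extended it to a family of separable mirror maps. Ghai, Lu and Hazan [11] showed how an exact continuous-time equivalence yields regret bounds for discrete online gradient descent. The constructions in the sufficiency parts of Theorems 1 and 2 are linear images of these known ones. Our contribution is necessity.

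The closest work is that of Li, Wang, Lee and Arora [20]. Besides the embedding result, they prove that parameterizations with commuting gradient fields give mirror flows. They also give a necessary condition in terms of Lie brackets, which $UU^\top$ violates. Li, Nguyen, Hegde and Wong [18] prove that a particular network for group sparsity is not a mirror flow. These negative results examine a given parameterization. Ours hold simultaneously for all tame parameterizations and all mirror maps with the given domain or limiting norm.

Gunasekar et al. [13] conjectured that matrix factorization has a nuclear norm bias, and Li, Luo and Lyu [19] gave a counterexample. Wu and Rebeschini [27] obtained this bias by running spectral mirror descent directly. Theorem 2 shows that no change of tame architecture turns gradient flow into their hypentropy flow. Azulay et al. [5] allow an additional state-dependent change of time. That notion is weaker than Definition 1, and our theorems do not exclude it.

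Our main technical tool, Lemma 2 below, is a variant of the quantitative and asymptotic Sard theorems of Yomdin [28], Kurdyka [16], Kurdyka, Orro and Simon [17], and D'Acunto [8]. We include a proof of the form that we use. For nonsmooth networks we rely on the chain rule of Davis, Drusvyatskiy, Kakade and Lee [9], which builds on [10]. The embedding theorem used in [20] is due to Nash [21].

## 5 Conclusion

A tame network can realize a mirror flow only on a polyhedron, and only polyhedral norms arise as limits of its mirror maps. The success of squared weights for vectors therefore depends on the simplex and the $\ell_1$ ball having finitely many extreme points. Their matrix analogues have a continuum of extreme points, and a finite network cannot become insensitive to its parameters at all of them.

Two questions remain open. Theorem 5 leaves room for a deeper network that has low regret on density matrices without following the leader. Theorem 2 does not cover mirror maps asymptotic to a power $\|w\|^p$ with $p>1$. The identity map, which realizes $|w|^2/2$, shows that the answer there is different.

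## Appendix A: Useful lemmas

**Lemma 1** (chain rule, [9, Theorem 5.8])**.** *Let $f$ be locally Lipschitz and definable, and let $\theta(t)$ be an absolutely continuous curve in its domain. For almost every $t$,*

$$\tfrac{d}{dt}f(\theta(t))=\langle v,\dot\theta(t)\rangle\qquad\text{for all }v\in\partial f(\theta(t)).$$

Apply this to each $G_i$. For almost every $t$, we obtain $\langle h,\frac d{dt}G(\theta)\rangle=\langle v,\dot\theta\rangle$ simultaneously for all $h\in\mathbb R^m$ and $v\in\partial_hG(\theta)$. In particular, every solution of (3), with $w=G(\theta)$, satisfies the energy identity

$$|\dot\theta|^2=-\langle g,\dot w\rangle\qquad\text{almost everywhere.} \tag{7}$$

For an affine subspace $L$, let $L^\perp$ denote the orthogonal complement of its direction space.

**Lemma 2** (nearly critical values)**.** *Let $G$ be tame. For an affine subspace $L$, a vector $h$ and $r,\varepsilon>0$, let $Y(L,h,r,\varepsilon)$ be the set of values $\langle h,G(\theta)\rangle$ over all $\theta\in\Theta$ such that*

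$$|\theta|\le r,\qquad G(\theta)\in L,\qquad |v|\le\varepsilon\ \text{ for some }h'\in h+L^\perp\text{ and }v\in\partial_{h'}G(\theta). \tag{8}$$

*There is an integer $N_0$, depending only on $G$, such that $Y(L,h,r,\varepsilon)$ is covered by $N_0$ closed intervals of length $2nr\varepsilon$.*

*Proof.* The graph of $\partial G_i$ is definable, since its elements are convex combinations of $n+1$ limits of gradients. Encode $L$ by a point and an orthogonal projector. The sets $Y$ then form a definable family.

By definable choice [24, Chapter 6], we can assign to each $y\in Y$ a point $\sigma(y)$ satisfying (8) and $\langle h,G(\sigma(y))\rangle=y$, definably in $(L,h,r,\varepsilon,y)$. Apply $C^1$ cell decomposition [24, Chapter 7] to $\sigma$, with $y$ as the last coordinate, and refine it according to the signs of the derivatives $\partial\sigma_j/\partial y$. Let $N_0$ be the number of cells. Every set $Y$ is then a union of at most $N_0$ points and open intervals. On each interval, $\sigma$ is $C^1$ and all its coordinates are monotone.

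Let $J$ be one of these intervals. Since $G(\sigma(y))$ stays in $L$, its derivative is orthogonal to $L^\perp$. With $h'$ and $v$ as in (8), Lemma 1 gives, for almost every $y\in J$,

$$1=\Big\langle h,\tfrac d{dy}G(\sigma)\Big\rangle=\Big\langle h',\tfrac d{dy}G(\sigma)\Big\rangle=\langle v,\sigma'\rangle\le\varepsilon|\sigma'|.$$

Each coordinate of $\sigma$ is monotone with values in $[-r,r]$, so $\int_J|\sigma'|\le2nr$. Hence $J$ has length at most $2nr\varepsilon$. ∎

**Lemma 3** (path lengths)**.** *Assume (4), and put $S(w)=\langle\nabla R(w),w\rangle$. For all $w\in\operatorname{int}\mathcal K$ and $\tau\in(0,1)$,*

$$\Lambda(w)\le2\sqrt{\tau S(w)}+\sqrt{R((1-\tau)w)/\tau}, \tag{9}$$

$$\Lambda(w)\le\sqrt{\tau S(w)}+\sqrt{(S(w)-R(w))/\tau}. \tag{10}$$

*Proof.* Write $z=\nabla R(w)$, $S=S(w)$ and $a(t)=\frac d{dt}R^*(tz)=\langle z,w_t\rangle$. The function $a$ is nondecreasing, with $a(0)=0$ and $a(1)=S$. Also $R^*(0)=0$. Since $\Lambda(w)=\int_0^1\sqrt{a'}$, the Cauchy–Schwarz inequality gives, for each $t\in(0,1)$,

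$$\Lambda(w)\le\sqrt{t\,a(t)}+\sqrt{(1-t)(S-a(t))}. \tag{11}$$

By monotonicity of $a$ and the definition of $R^*$,

$$\tau a(\tau)\ge R^*(\tau z)\ge\tau(1-\tau)S-R((1-\tau)w).$$

Thus $S-a(\tau)\le\tau S+R((1-\tau)w)/\tau$, and (11) at $t=\tau$ gives (9).

Similarly, $\tau a(1-\tau)\le\int_0^1a=R^*(z)=S-R(w)$, and (11) at $t=1-\tau$ gives (10). ∎

**Lemma 4** (Klee [15])**.** *Let $\mathcal K\subseteq\mathbb R^m$ be closed and convex, with $0$ in its interior. If $\mathcal K\cap L$ is a polyhedron for every two-dimensional linear subspace $L$, then $\mathcal K$ is a polyhedron.*

*Proof.* We use Klee's theorem for compact $\mathcal K$ and reduce the general case to it. Dimensions below two are trivial.

The gauge $\gamma$ of $\mathcal K$ is the support function of the compact polar set $C$. Choose $a$ in the relative interior of $C$, and let $V=\operatorname{span}(C-a)$. The function $\gamma'=\gamma-\langle a,\cdot\rangle$ depends only on the projection onto $V$ and is positive on $V\setminus\{0\}$.

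On each two-dimensional subspace, $\gamma$ is a maximum of finitely many linear functions, and therefore so is $\gamma'$. By the compact case, $\{v\in V:\gamma'(v)\le1\}$ is a polytope. Hence $\gamma'$ and $\gamma$ are maxima of finitely many linear functions on $\mathbb R^m$, and $\mathcal K=\{\gamma\le1\}$ is a polyhedron. ∎

## Appendix B: Deferred proofs

### B.1 Proof of Proposition 1

Let $w$ belong to the set in the statement, and let $h$ be a unit vector parallel to $L$. Apply the input $-\nabla R(w)$ on $[0,1]$, which brings the mirror flow to $w$. For a short time afterwards, steer the flow along the curve in $L$ defined by

$$y(1)=w,\qquad\dot y=H_L(y)^{-1}h.$$

The required input is $g=-\nabla^2R(y)\dot y$, and it satisfies $-g\in h+L^\perp$.

Let $\theta(t)$ be a gradient flow given by Definition 1 for this input. By (5) and (7), its length on $[0,1]$ is $\Lambda(w)\le r$. For almost every $t>1$ close enough to $1$, we therefore have

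$$|\theta(t)|\le r':=|\theta_0|+r+1,\qquad |\dot\theta(t)|^2=\langle h,H_L(y(t))^{-1}h\rangle\le4/\mu,$$

together with $G(\theta(t))\in L$ and $\dot\theta(t)\in\partial_{-g(t)}G(\theta(t))$. Letting $t\downarrow1$ shows that

$$\langle h,w\rangle\in\overline{Y(L,h,r',2/\sqrt\mu)}. \tag{12}$$

Apply (12) and Lemma 2 to each vector in an orthonormal basis of the directions of $L$. The set in the statement is covered by at most $N_0^m$ cubes of side $4nr'/\sqrt\mu$. Since $r'\le(|\theta_0|+2)r$, the proposition follows. ∎

### B.2 Proof of Theorem 1

**Sufficiency.** Write $\mathcal K=\operatorname{conv}\{v_1,\dots,v_k\}+\operatorname{cone}\{a_1,\dots,a_l\}$. On $\{(x,u):x\ne0\}$, define the rational map

$$G(x,u)=\frac{\sum_ix_i^2v_i}{|x|^2}+\sum_ju_j^2a_j.$$

Given an input, put $z(t)=-\int_0^tg$. Differentiation shows that

$$x_i=\frac{e^{2\langle v_i,z\rangle}}{\big(\sum_{i'}e^{4\langle v_{i'},z\rangle}\big)^{1/2}},\qquad u_j=e^{2\langle a_j,z\rangle}$$

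solves (3) from $x_i=k^{-1/2}$, $u_j=1$. Its output is $\nabla F(z)$, where

$$F(z)=\tfrac14\log\sum_ie^{4\langle v_i,z\rangle}+\tfrac14\sum_je^{4\langle a_j,z\rangle}.$$

The Hessian of $F$ is positive definite, because no nonzero linear functional is constant on $\mathcal K$. The recession function $\lim_{t\to\infty}F(tz)/t$ is the support function of $\mathcal K$. By [22, Theorems 13.3 and 26.5], $R=F^*$ is a mirror map on $\mathcal K$, and $\nabla F(z(t))$ is its mirror flow.

**Necessity.** Assume (4), let $N$ be as in Proposition 1, and suppose $\mathcal K$ is not a polyhedron. By Lemma 4, there is a two-dimensional linear subspace $L$ such that $\mathcal K\cap L$ is not a polyhedron.

This section has infinitely many extreme points. Indeed, a closed convex planar set containing a line is a polyhedron. One containing no line is the sum of the convex hull of its extreme points and its recession cone [22, Theorem 18.5], and closed convex planar cones are polyhedral.

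Choose distinct extreme points $x_0,\dots,x_N$, and choose $\delta>0$ so that their mutual distances are at least $3\delta$. Let

$$D_j=\{w\in\mathcal K\cap L:|w-x_j|=\delta\}.$$

Since $x_j$ is extreme, it lies outside the compact set $\operatorname{conv}D_j$. By separation and rescaling, there is $c_j\in L$ with $\langle c_j,w-x_j\rangle\le-2\delta^2$ on $D_j$. The quadratic

$$q_j(w)=\langle c_j,w-x_j\rangle+|w-x_j|^2$$

vanishes at $x_j$ and is at most $-\delta^2$ on $D_j$.

For $T>0$, let $w_{j,T}$ minimize the lower semicontinuous function $R-Tq_j$ on the compact set $\{w\in\mathcal K\cap L:|w-x_j|\le\delta\}$. For large $T$, neither constraint is active:

- For $t<1$ close to $1$, the point $tx_j$ is feasible, lies in $\operatorname{int}\mathcal K$, and has $q_j(tx_j)>-\delta^2/2$. The objective there is at most $R(tx_j)+T\delta^2/2$, whereas on $D_j$ it is at least $T\delta^2$. So $w_{j,T}\notin D_j$.
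- At a boundary point of $\mathcal K$ where $R$ is finite, its directional derivative toward the interior point $0$ is $-\infty$ [22, Lemma 26.2]. So $w_{j,T}\in\operatorname{int}\mathcal K$.

The second-order condition on $L$, and the first-order condition in the direction $w_{j,T}\in L$, now give

$$H_L(w_{j,T})\succeq2TI,\qquad S(w_{j,T})=T\langle\nabla q_j(w_{j,T}),w_{j,T}\rangle\le CT,$$

where $C$ is independent of $T$.

Fix $\tau\in(0,1)$. The points $w_{j,T}$ lie in a compact subset of $\mathcal K$, so the points $(1-\tau)w_{j,T}$ lie in a compact subset of $\operatorname{int}\mathcal K$, on which $R$ is bounded. By (9),

$$\limsup_{T\to\infty}\Lambda(w_{j,T})/\sqrt T\le2\sqrt{C\tau}.$$

As $\tau$ is arbitrary, $r_T:=1+\max_j\Lambda(w_{j,T})=o(\sqrt T)$. Proposition 1 covers the $N+1$ points $w_{j,T}$ by $N$ balls of radius $Nr_T/\sqrt{2T}\to0$. Their mutual distances are at least $\delta$, a contradiction. ∎

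### B.3 Proof of Theorem 2

**Sufficiency.** Let $a_1,\dots,a_l$ be the vertices of the unit ball. Take $G(u)=\sum_ju_j^2a_j$, initialized at $u_j=1$. The initial output is $0$ by symmetry. As in B.2, this realizes the conjugate $R$ of $F(z)=\frac14\sum_je^{4\langle a_j,z\rangle}$, which satisfies (4) up to an additive constant.

In terms of the dual norm $\|z\|_*=\max_j\langle a_j,z\rangle$,

$$\tfrac14e^{4\|z\|_*}\le F(z)\le\tfrac l4e^{4\|z\|_*}.$$

Taking conjugates gives $R(w)=\frac14\|w\|\log\|w\|+O(\|w\|)$ as $\|w\|\to\infty$. Thus (6) holds with $\kappa(s)=\frac14s\log s$.

**Necessity.** Suppose a realizable $R$ satisfies (6). The functions in (6) are convex, so the convergence is uniform on compact sets. Since $R$ has a unique minimizer, it is coercive, and therefore $\kappa(s)\to\infty$.

Convexity gives $S(w)\le R(2w)-R(w)$. Uniformly for $w$ in a compact set,

$$S(sw)=O(\kappa(s)),\qquad S(sw)-R(sw)\le R(2sw)-2R(sw)=o(\kappa(s)).$$

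Applying (10) with arbitrarily small $\tau$, we obtain, with the same uniformity,

$$\Lambda(sw)=o\big(\sqrt{\kappa(s)}\big). \tag{13}$$

Suppose the unit ball is not a polytope. By Lemma 4, the norm is not polyhedral on some two-dimensional subspace. By homogeneity, it fails to be piecewise affine, with finitely many pieces, on some side of a square centered at the origin in that subspace. Take the square to have unit sides, and write this side as $x+te$, with $0\le t\le1$ and $|e|=1$.

The convex function $\varphi(t)=\|x+te\|$ has infinitely many points near which it is not affine. With $N$ as in Proposition 1, choose $N+1$ disjoint closed intervals $[\alpha_j,\beta_j]\subset[0,1]$ on each of which $\varphi$ is not affine. Then

$$\varphi(\alpha_j)+\varphi(\beta_j)-2\varphi\big(\tfrac{\alpha_j+\beta_j}2\big)>0.$$

The functions $\varphi_s(t)=R(s(x+te))/\kappa(s)$ converge to $\varphi$. By the mean value theorem for second differences, there is $\gamma>0$ such that, for all large $s$, each interval contains a point $t_{j,s}$ with $\varphi_s''(t_{j,s})\ge\gamma$.

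The points $w_{j,s}=s(x+t_{j,s}e)$ lie on the line $L_s=sx+\mathbb Re$ and satisfy

$$H_{L_s}(w_{j,s})\ge\gamma\kappa(s)/s^2.$$

By (13) and Proposition 1, they are covered by $N$ balls of radius $o(s)$. Their mutual distances are at least a positive constant times $s$, a contradiction. ∎

### B.4 Proof of Proposition 2

We show that for every $w\in\operatorname{int}\mathcal K$ there is $\theta$ with

$$G(\theta)=w,\qquad|\theta-\theta_0|\le\Lambda(w),\qquad DG(\theta)DG(\theta)^\top=\nabla^2R(w)^{-1}. \tag{14}$$

This suffices. With $w$, $L$ and $h$ as in B.1, the vector $h'=\nabla^2R(w)H_L(w)^{-1}h$ belongs to $h+L^\perp$, and

$$|DG(\theta)^\top h'|^2=\langle h,H_L(w)^{-1}h\rangle\le1/\mu.$$

So (12) holds, and the rest of B.1 applies.

**Condition (i).** Define the $C^1$ matrix function

$$E(\theta)=DG(\theta)DG(\theta)^\top-\nabla^2R(G(\theta))^{-1}.$$

Agreement of the two flows for a loss $\ell$ implies $E(\theta)\nabla\ell(G(\theta))=0$ along the trajectory.

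Let $w\ne0$ and $z=\nabla R(w)$. For $\ell=-\langle z,\cdot\rangle$, the mirror flow is $w_t$, and it exists slightly beyond $t=1$. The corresponding gradient flow $\theta(t)$ satisfies $E(\theta(t))z=0$. By (7), $\theta(1)$ meets the first two conditions in (14).

Since $\langle z,\dot w_t\rangle>0$ on $[0,1]$, we also have $\langle a,\dot w_t\rangle>0$ there for every $a$ close enough to $z$. For such an $a$, consider the convex $C^2$ loss

$$\tilde\ell(y)=-\langle z,y\rangle+\tfrac13\max\{0,\langle a,y-w\rangle\}^3.$$

Its gradient flow $\tilde\theta$ equals $\theta$ up to time $1$. At time $1+\tau$ the loss gradient is $-z+b(\tau)a$, where $b(\tau)/\tau^2\to\langle a,\dot w_1\rangle^2>0$ as $\tau\downarrow0$. Grönwall's inequality gives $\tilde\theta(1+\tau)-\theta(1+\tau)=O(\tau^3)$. Therefore

$$b(\tau)E(\tilde\theta(1+\tau))a=E(\tilde\theta(1+\tau))z=O(\tau^3).$$

Dividing by $b(\tau)$ and letting $\tau\downarrow0$ yields $E(\theta(1))a=0$. As $a$ ranges over an open set, $E(\theta(1))=0$. The case $w=0$ follows by continuity, since $\Lambda(w)\to0$ as $w\to0$.

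**Condition (ii).** Keep $z$, $w_t$ and $\theta(t)$ as above. For small $t>0$, the preceding argument applies to $w_t$ in place of $w$, and gives

$$G(\theta(t))=w_t,\qquad DG(\theta(t))DG(\theta(t))^\top=\nabla^2R(w_t)^{-1}.$$

Both sides of each identity are analytic in $t$. They therefore agree for all $t\le1$ at which $\theta(t)$ exists. It follows that $|\dot\theta|^2=\langle z,\dot w_t\rangle$ is bounded. Since $G$ is defined on all of $\mathbb R^n$, the flow exists through time $1$, and (14) holds. ∎

### B.5 Proof of Theorem 3

A compact convex set is the closed convex hull of its exposed points [22, Theorem 18.7]. Suppose $\mathcal K$ is not a polytope. Then some coordinate $i$ takes infinitely many values on the exposed points. With $N_0$ as in Lemma 2, choose exposed points $x^0,\dots,x^{N_0}$ with distinct $i$th coordinates, and unit vectors $c^j$ exposing them.

Let $\theta^j$ be the flow with constant input $-c^j$. Its output tends to $x^j$, so (7) gives $\int_0^\infty|\dot\theta^j|^2<\infty$. For $T\ge T_0$,

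$$|\theta^j(T)|\le|\theta^j(T_0)|+\Big(T\int_{T_0}^\infty|\dot\theta^j|^2\Big)^{1/2}.$$

As $T_0$ is arbitrary, $s_T:=1+\max_j|\theta^j(T)|^2=o(T)$.

At time $T$, switch the input of each flow to $-e_i$, and consider the window $[T,T+s_T]$. The average input up to any time in this window tends to $-c^j$ as $T\to\infty$. Because the flow follows the leader, its output tends to $x^j$ uniformly on the window.

By (7), the integral of the squared speed over the window equals the change in the $i$th output. It is therefore at most some $\delta_T>0$, common to all $j$, with $\delta_T\to0$. Once $\delta_T\le1$, the Cauchy–Schwarz inequality shows that the parameters have norm at most $2\sqrt{s_T}$ throughout the window. Moreover, at some time in the window the velocity belongs to $\partial G_i$ and has norm at most $\sqrt{\delta_T/s_T}$.

Consequently the set

$$Y\big(\mathbb R^m,\ e_i,\ 2\sqrt{s_T},\ \sqrt{\delta_T/s_T}\big)$$

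contains a point within $o(1)$ of each of the $N_0+1$ distinct numbers $x_i^j$. Lemma 2 covers it by $N_0$ intervals of length $4n\sqrt{\delta_T}\to0$, a contradiction. ∎

### B.6 Proof of Theorem 4

Suppose $G$ realizes (2). Since $DG$ is locally Lipschitz, solutions of $\dot\theta=-DG(\theta)^*g$ are unique, and (7) follows from the ordinary chain rule. Adding a multiple of the identity to an input affects neither flow, so we may use arbitrary symmetric inputs.

Use a constant input to bring $Z$ to $0$, reset the clock, and then apply $g=e_2e_2^\top$. Then $Z(t)=-te_2e_2^\top$, and

$$|\dot\theta(t)|^2=-\frac d{dt}\,\frac{e^{-t}}{d-1+e^{-t}}\le e^{-t}.$$

By completeness, $\theta(t)$ converges to some $\theta_\infty$, with $|\theta(t)-\theta_\infty|\le2e^{-t/2}$.

Let $H=e_1e_2^\top+e_2e_1^\top$, and consider switching the input to $-H$ at time $t>0$. At a diagonal matrix, the derivative of the matrix exponential multiplies each off-diagonal entry by the corresponding divided difference of $\exp$. Equating the right derivatives of $\langle H,W\rangle$ under the two flows gives

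$$|DG(\theta(t))^*H|^2=\frac{2(1-e^{-t})}{t\,(d-1+e^{-t})}. \tag{15}$$

Letting $t\to\infty$ shows that $DG(\theta_\infty)^*H=0$. Since $DG$ is Lipschitz near $\theta_\infty$, the left side of (15) is $O(e^{-t})$. The right side is asymptotic to $2/((d-1)t)$, a contradiction. ∎

### B.7 Proof of Theorem 5

**Linear dynamics.** For a symmetric $d\times d$ matrix $H$, define the symmetric $n\times n$ matrix $A_H$ by $\langle H,Q(\theta)\rangle=\theta^\top A_H\theta$. The map $G$ is invariant under scaling, so gradient flow preserves $|\theta|$. Put $\eta=2/|\theta_0|^2$. Differentiation shows that $\theta=|\theta_0|\,x/|x|$, where

$$\dot x=-\eta A_{g(t)}x,\qquad x(0)=\theta_0/|\theta_0|.$$

Since $\frac d{dt}\log|x|=-\eta\langle g,G(\theta)\rangle$, the gain up to time $T$ is $\eta^{-1}\log|x(T)|$.

**The commuting part.** Let $\mathfrak g$ be the matrix Lie algebra generated by the $A_H$, and let $\mathfrak s=[\mathfrak g,\mathfrak g]$. Both are closed under transposition. Let $C_H$ be the projection of $A_H$ onto the orthogonal complement of $\mathfrak s$ in $\mathfrak g$, for the Frobenius inner product. Then $C_H$ is symmetric and linear in $H$. For $X,X'\in\mathfrak g$,

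$$\langle[X,C_H],X'\rangle=\langle C_H,[X^\top,X']\rangle=0,$$

so $C_H$ commutes with all of $\mathfrak g$.

The matrices $C_H$ thus have joint eigenspaces $V_1,\dots,V_k$, with $k\le n$, each invariant under $\mathfrak g$. On $V_j$, the matrix $C_H$ acts as the scalar $\langle H,B_j\rangle$ for some symmetric $B_j$. Elements of $\mathfrak s$ have zero trace on $V_j$, so

$$\langle H,B_j\rangle=\operatorname{tr}(A_H|_{V_j})/\dim V_j.$$

Hence $B_j$ is the average of $G$ over an orthonormal basis of $V_j$. In particular, it is a density matrix.

**A direction that every $B_j$ misses.** Let $u$ be uniform on the unit sphere of $\mathbb R^d$. The even moments of $\sqrt d\,u_1$ are at most those of a standard Gaussian, so $\mathbb Ee^{du_1^2/4}\le\sqrt2$. Each $B_j$ is a convex combination of rank-one projectors, so Jensen's inequality gives

$$\mathbb E\sum_j\exp\big(d\,u^\top B_ju/4\big)\le\sqrt2\,n.$$

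With positive probability, $\beta:=\max_ju^\top B_ju\le4\log(2n)/d$. Also $\beta<1$ almost surely, because $u^\top B_ju=1$ forces $B_j=uu^\top$. Fix $u$ with both properties, and let $H=uu^\top$.

**The periodic input.** We use the following standard fact [14]. In a Lie group, the one-parameter subgroups of a family of Lie algebra elements generate the connected Lie subgroup whose Lie algebra that family generates.

Apply it in the product of the additive group of symmetric $d\times d$ matrices with $GL_n(\mathbb R)$, to the family of all pairs $(H',\eta A_{H'})$. Iterated brackets of these pairs span $\{0\}\times\mathfrak s$. The Lie algebra they generate therefore contains $(H,\eta C_H)$. Consequently there are symmetric matrices $H_1,\dots,H_q$ with

$$H_1+\dots+H_q=H,\qquad e^{\eta A_{H_q}}\cdots e^{\eta A_{H_1}}=e^{\eta C_H}.$$

Apply the inputs $-H_1,\dots,-H_q$ for one unit of time each, and repeat. After $p$ periods the total input is $-p\,uu^\top$, so the best fixed density matrix gains $p$. The gain of the network is

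$$\eta^{-1}\log\big|e^{p\eta C_H}x(0)\big|\le p\max_j\langle H,B_j\rangle=\beta p.\qquad∎$$
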